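\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\bar}{\overline}
\renewcommand{\hat}{\widehat}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sfp}{{\mathsf{p}}}
\newcommand{\bx}{\mathbf{x}}
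\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\umm}{\overline{\mathrm{mmse}}}
\newcommand{\lmm}{\underline{\mathrm{mmse}}}

\begin{document}

\title[Deterministic signals and minimax risk]{Bounded deterministic signals and minimax risk in finite-rank tensor inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the inference of finite-rank tensor products in Gaussian noise when the signal is a deterministic matrix with bounded entries and no prior is given. We show that, after a random relabeling of its $N$ rows, every such signal produces data at bounded $\chi^2$-divergence from the Bayes-optimal model whose rows are i.i.d.\ from its empirical distribution. We deduce that a single estimator, the posterior mean under a Dirichlet process prior, has risk within $N^{-1/2}$ (up to logarithms) of the best permutation-equivariant estimator. This holds for every such signal and every fixed positive signal-to-noise ratio, phase transitions included. The exponent $1/2$ is optimal for rank-one tensors of order at least three, once the signal-to-noise ratio is large enough. If the empirical distribution of the signal converges, the overlap under this posterior concentrates at every interior differentiable point of the free energy. Lastly, for permutation-invariant classes of bounded signals whose sets of empirical distributions converge, and for all but countably many signal-to-noise ratios, the minimax risk converges to the replica-symmetric mean-square error of a least favorable i.i.d.\ prior.
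\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The optimal Bayesian inference of finite-rank tensors is by now well understood. The limit free energy is given by a Hopf formula~\cite{CMX}. Wherever this limit is differentiable in the interior of its domain, its derivatives give the value of the overlap and the minimal mean-square error~\cite{CI}. These results assume that the signal is random and that the statistician knows its law. It is natural to ask what the formulas say about one given signal, observed by someone who has no prior for it.

Several obstacles stand in the way. A given signal, even up to relabeling, may have exponentially small probability under every i.i.d.\ prior. A wrong prior destroys the Nishimori identity and can break replica symmetry. The prior cannot always be learned from the data. Finally, the optimal error is a discontinuous function of the prior at a first-order phase transition.

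In this paper, we remove both assumptions for signals with bounded entries. The key step is a comparison theorem: up to relabeling, the data produced by \emph{any} signal are contiguous to those of a Bayes-optimal model with i.i.d.\ rows. It leads to one estimator that attains the Bayes-optimal error of the empirical distribution of each signal, and to an exact formula for the minimax risk. Points of non-differentiability do not prevent this adaptation, but they can change its cost. Up to logarithms, the excess risk is at most $N^{-1}$ on average over the signal-to-noise ratio, whereas a first-order transition can force it up to $N^{-1/2}$.

\subsection{Setting and the main results}

We use the model of~\cite{CMX,CI}. The entry-wise inner product and its norm are denoted by $a\cdot b$ and $|a|$. The sets of $D\times D$ positive semi-definite and positive definite matrices are $S^D_+$ and $S^D_{++}$. Fix integers $D,\sfp,L\geq1$ and $A\in\R^{D^\sfp\times L}$. Put $\cX=[-1,1]^D$, and identify $\cX^N$ with the $N\times D$ matrices whose rows lie in $\cX$. For $t\geq0$, $h\in S^D_+$, and a signal $X\in\cX^N$, we observe
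\begin{align*}
Y=\sqrt{\frac{2t}{N^{\sfp-1}}}\,X^{\otimes\sfp}A+W,\qquad \bar Y=X\sqrt{2h}+Z,
\end{align*}
where $\otimes$ is the Kronecker product and $G=(W,Z)$ has i.i.d.\ standard Gaussian entries. The case $h=0$ is allowed. We abbreviate the data as $\bY=s(X)+G$, where
\begin{align*}
s(x)=\big(\sqrt{2tN}\,T(x),\ x\sqrt{2h}\big),\qquad T(x)=N^{-\sfp/2}x^{\otimes\sfp}A.
\end{align*}
With $\sH(q)=(AA^\intercal)\cdot q^{\otimes \sfp}$, we have $T(x)\cdot T(x')=\sH(x^\intercal x'/N)$. Unless stated otherwise, constants $C$ depend only on $D,\sfp,A$ and an upper bound for $t+|h|$. In particular,
\begin{align}\label{e.rho}
\rho:=\max_{x\in\cX^N}|s(x)|\leq C\sqrt N.
\end{align}

Let $\nu$ be a prior, that is, a probability measure on $\cX^N$. We write $\P_\nu$ and $\E_\nu$ for the model in which the signal, then denoted by $\bX$, is drawn from $\nu$ independently of $G$. We write $\P_X$ and $\E_X$ when $\nu=\delta_X$. Under $\P_\nu$, the density of the data with respect to the standard Gaussian measure $\gamma$ is
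\begin{align*}
\cZ_\nu(y)=\int\exp\Big(s(x)\cdot y-\tfrac12|s(x)|^2\Big)\,\d\nu(x).
\end{align*}
We denote by $\la\cdot\ra_\nu$ the posterior computed from $\bY$ with the prior $\nu$, whatever the true law of the signal, and by $\bx$ a sample from it. The free energy is $\bar F_N(t,h;\nu)=N^{-1}\E_\nu\log\cZ_\nu(\bY)$.

For a probability measure $P$ on $\cX$, set $\Sigma_P=\int x^\intercal x\,\d P(x)$, $\psi_P(h)=\bar F_1(0,h;P)$, and
\begin{align}\label{e.hopf}
f(t,h;P)=\sup_{q\in S^D_+}\ \inf_{h'\in S^D_+}\big\{q\cdot(h-h')+\psi_P(h')+t\sH(q)\big\}.
\end{align}
The following is what we need from the Bayes-optimal theory. We explain in Section~\ref{s.limits} how it follows from the cited works.

\begin{theorem}[\cite{CMX,CI}, i.i.d.\ signals]\label{t.known}
Suppose that $P_N\to P$ weakly. Then $\bar F_N(\cdot,\cdot\,;P_N^{\otimes N})$ converges pointwise to the convex function $f(\cdot,\cdot\,;P)$. If $f(t,\cdot\,;P)$ is differentiable at $h\in S^D_{++}$, then
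\begin{align*}
\lim_{N\to\infty}\E_{P_N^{\otimes N}}\big\la\big|N^{-1}\bX^\intercal\bx-\nabla_hf(t,h;P)\big|\big\ra_{P_N^{\otimes N}}=0.
\end{align*}
\end{theorem}

For $t>0$, we use the left and right derivatives of $f$ to define
\begin{align*}
\umm(t,h;P)=\sH(\Sigma_P)-\partial_t^-f(t,h;P),\qquad \lmm(t,h;P)=\sH(\Sigma_P)-\partial_t^+f(t,h;P).
\end{align*}
For given $h$ and $P$, the two agree for all but countably many $t$.

We now turn to a deterministic signal $X\in\cX^N$. Let $P_X=\frac1N\sum_i\delta_{X_i}$ be the empirical distribution of its rows. Let $\pi_X$ be the law of $\sigma X$, where $\sigma$ is a uniformly random permutation of the rows. We compare measures on $\cX$ through their moments, and priors through the data that they produce:
\begin{align*}
d(P,P')=\sup_{\alpha\in\N_0^D}2^{-|\alpha|}\Big|\int x^\alpha\,\d(P-P')(x)\Big|,\qquad \sD(\nu\|\nu')=\log\int\frac{\cZ_\nu^2}{\cZ_{\nu'}}\,\d\gamma.
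\end{align*}
Here $\alpha$ is a multi-index and $|\alpha|$ is the sum of its entries. The distance $d$ metrizes weak convergence, and $e^{\sD}-1$ is the $\chi^2$-divergence between the two laws of $\bY$.

\begin{theorem}[Comparison with an i.i.d.\ signal]\label{t.comp}
For every $N\geq 1$, every $X\in\cX^N$, and every probability measure $P$ on $\cX$,
\begin{align*}
\sD\big(\pi_X\,\|\,P^{\otimes N}\big)\leq C\big(1+N\,d(P_X,P)^2\big).
\end{align*}
\end{theorem}

Permutations act orthogonally on the data by relabeling indices, and $s(\sigma x)=\sigma s(x)$. So, if $d(P_X,P)\leq N^{-1/2}$, every permutation-invariant measurable set $B$ satisfies
\begin{align*}
\P_X(\bY\in B)\leq C\,\P_{P^{\otimes N}}(\bY\in B)^{1/2}.
\end{align*}
Hence any invariant property of the data that holds with high probability in the Bayes-optimal model holds for each such signal. The choice $P=P_X$ is always allowed.

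The risk of an estimator $\hat T$ is $\cR_N(\hat T,X)=\E_X|\hat T(\bY)-T(X)|^2$. Our benchmark is
\begin{align*}
\cR_N^\star(X)=\inf_{\hat T}\max_\sigma\cR_N(\hat T,\sigma X),
\end{align*}
the risk of an oracle who knows all the rows of $X$ but not their order. It is also the least risk at $X$ among equivariant estimators, namely those with $\hat T(\sigma y)=\sigma\hat T(y)$; see Section~\ref{s.regret}. These include the posterior means under all i.i.d.\ priors.

Let $(V_j)$ be uniform on $[0,1]$ and $(\theta_j)$ be uniform on $\cX$, all independent. The random measure
\begin{align}\label{e.DP}
\mathbf P=\sum_{j\geq1}V_j\prod_{l<j}(1-V_l)\,\delta_{\theta_j}
\end{align}
is the Dirichlet process with uniform base measure~\cite{Set}. We set
\begin{align*}
\Pi_N=\E\big[\mathbf P^{\otimes N}\big],\qquad \hat T_N=\la T(\bx)\ra_{\Pi_N},\qquad \hat X_N=\la\bx\ra_{\Pi_N}.
\end{align*}
These estimators use the parameters $t,h,A$ of the channel, but nothing about the signal beyond the bound on its entries.

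\begin{theorem}\label{t}
Let $t>0$ and $h\in S^D_+$.
\begin{enumerate}
\item\label{i.1} For every $N\geq2$ and every $X\in\cX^N$,
\begin{align*}
0\leq\cR_N(\hat T_N,X)-\cR^\star_N(X)\leq\frac{C(\log N)^{D+1}}{t\sqrt N}.
\end{align*}
As a function of the parameter $t$, this difference has integral at most $C(\log N)^{D+1}/N$ over $[0,t]$.

\item\label{i.2} Let $X=X^{(N)}\in\cX^N$ be any sequence with $P_X\to P$ weakly. Every limit point of $\cR_N(\hat T_N,X)$ and of $\cR^\star_N(X)$ lies between $\lmm(t,h;P)$ and $\umm(t,h;P)$. If $h\in S^D_{++}$ and $f(t,\cdot\,;P)$ is differentiable at $h$ with gradient $q$, then
\begin{gather*}
\lim_{N\to\infty}\E_X\big\la\big|N^{-1}X^\intercal\bx-q\big|\big\ra_{\Pi_N}=0,\\
\lim_{N\to\infty}\E_X\big|N^{-1}(X-\hat X_N)^\intercal(X-\hat X_N)-(\Sigma_P-q)\big|=0.
\end{gather*}

\item\label{i.3} Let $\Theta_N\subseteq\cX^N$ be invariant under permutations of the rows. Suppose that $\{P_X:X\in\Theta_N\}$ converges, in the Hausdorff distance induced by $d$, to a nonempty compact set $\cP$. Set $M(t)=\max_{P\in\cP}\umm(t,h;P)$. If the nonincreasing function $M$ is continuous at $t$, then
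\begin{align*}
\lim_{N\to\infty}\ \inf_{\hat T}\sup_{X\in\Theta_N}\cR_N(\hat T,X)=\lim_{N\to\infty}\ \sup_{X\in\Theta_N}\cR_N(\hat T_N,X)=M(t).
\end{align*}
\end{enumerate}
Moreover, if $D=L=1$, $A=1$, $\sfp\geq3$, $h=0$, and $t>\log2$, then there is $c>0$ such that, for all large $N$,
\begin{align}\label{e.lower}
\inf_{\hat T}\sup_{X\in\cX^N}\big\{\cR_N(\hat T,X)-\cR_N^\star(X)\big\}\geq\frac c{\sqrt N}.
\end{align}
\end{theorem}

\begin{proof}
Part~\eqref{i.1} is contained in Proposition~\ref{p.regret}. Part~\eqref{i.2} combines Propositions~\ref{p.risk} and~\ref{p.overlap}. Part~\eqref{i.3} follows from Proposition~\ref{p.minimax}, and~\eqref{e.lower} is Proposition~\ref{p.lower}.
\end{proof}

In Part~\eqref{i.3}, one can take $\Theta_N=\cX^N$, in which case $\cP$ consists of all measures on $\cX$. One can also take the signals with at most $\eps N$ nonzero rows, in which case $\cP=\{P:P(\{0\})\geq1-\eps\}$. The same estimator works for all these classes. For $h\in S^D_{++}$, Proposition~\ref{p.loss} extends Part~\eqref{i.1}, without a rate, to every continuous row-wise loss. We do not treat unbounded signals, and we make no claim that $\hat T_N$ can be computed efficiently.

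\subsection{Other related works}

For i.i.d.\ priors, the limit free energy was identified in increasing generality in works including~\cite{LM,LMLKZ,CMX,RR}. Overlap concentration was proved after an average over perturbations in~\cite{Bar}, and at differentiable points in~\cite{CI}. For a fixed wrong prior, the free energy is instead given by a Parisi-type formula~\cite{GKKZ}. On the frequentist side, minimax rates up to constants are known for sparse and tensor PCA~\cite{CMW,ZX}, and exact asymptotic losses are known for singular value shrinkage~\cite{GD}. The work closest in aim is~\cite{ZSF}, which learns the prior along the iterations of approximate message passing. It concerns matrices above the spectral threshold, and it reaches the Bayes error when message passing does.

Competing with an oracle who knows $P_X$ is the compound decision problem of Robbins~\cite{Rob}. Its classical theory concerns independent observations of the rows, which is the case $t=0$ here. There, hierarchical Bayes rules are asymptotically optimal~\cite{Dat}, and the excess risk can be made $N^{-1}$ up to logarithms~\cite{JZ,GR}. By~\eqref{e.lower}, this rate fails for tensors.

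For independent observations and $P=P_X$, Theorem~\ref{t.comp} is due to Han and Niles-Weed~\cite{HN}. They write the $\chi^2$-divergence as a permanent, which requires the data to have a product law under the i.i.d.\ prior. This is lost when $t>0$. Our main new ingredient, Lemma~\ref{l.bessel}, restores a product structure at the level of Taylor coefficients. We can then use their estimate on permanents (Lemma~\ref{l.per}). We also borrow the moment-matching argument of~\cite{GV} and the mismatched estimation identity of~\cite{Ver}.

\section{Comparison with an i.i.d.\ signal}\label{s.comp}

In this section, we prove Theorem~\ref{t.comp}. We use only one property of the map $s$. For each $x\in\cX^N$ and $\xi\in\R^{N\times D}\simeq\R^{ND}$, we can write
\begin{align}\label{e.B}
\Delta(\xi):=s(x+\xi)-s(x)=B_x\big(N^{(1-k)/2}\xi^{\otimes k}\big)_{1\leq k\leq\sfp},\qquad\|B_x\|^2\leq b.
\end{align}
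Here $B_x$ is a linear map on $\bigoplus_{k=1}^\sfp(\R^{ND})^{\otimes k}$, $\|\cdot\|$ is the operator norm, and $b\leq C$. To see this, expand $(x+\xi)^{\otimes\sfp}$. A term with $k$ factors $\xi$ is the image of $\xi^{\otimes k}$ under a linear map of norm $|x|^{\sfp-k}\leq(ND)^{(\sfp-k)/2}$, and $s$ carries the prefactor $N^{(1-\sfp)/2}$. The linear channel adds a map of bounded norm to the term $k=1$.

For a multi-index $\alpha$ of any length, we define
\begin{align*}
w_\alpha=K^{-|\alpha|}(\alpha!)^{1/\sfp},\qquad\text{where } K=De^{b\sfp}.
\end{align*}
These weights factorize over the rows. They also grow faster than exponentially, so that
\begin{align}\label{e.kappa}
\kappa:=\sum_{\alpha\in\N_0^D\setminus\{0\}}\frac{9^{|\alpha|}}{w_\alpha}\leq C.
\end{align}

\begin{lemma}[A Bessel inequality with product weights]\label{l.bessel}
Let $g$ be bounded and measurable, and set $\Phi(x)=\E g(s(x)+G)$. Then $\Phi$ extends to an entire function and, for every $x\in\cX^N$,
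\begin{align*}
\sum_{\alpha\in\N_0^{N\times D}}w_\alpha\Big(\frac{\partial^\alpha\Phi(x)}{\alpha!}\Big)^2\leq\E\big[g(s(x)+G)^2\big].
\end{align*}
\end{lemma}

\begin{proof}
Fix $x$ and let $\Lambda(\xi)=\exp(\Delta(\xi)\cdot G-\frac12\Delta(\xi)\cdot\Delta(\xi))$. Extending the dot product bilinearly, we see that $\Lambda$ is an entire function of $\xi$ with values in $L^2$. Write $\Lambda(\xi)=\sum_\alpha\Lambda_\alpha\xi^\alpha$. A Gaussian change of variables gives $\Phi(x+\xi)=\E[g(s(x)+G)\Lambda(\xi)]$. Hence $\Phi$ is entire and
\begin{align*}
\partial^\alpha\Phi(x)/\alpha!=\E[g(s(x)+G)\Lambda_\alpha].
\end{align*}
It is therefore enough to show that the Gram matrix of the family $(\sqrt{w_\alpha}\Lambda_\alpha)$ is at most the identity. The number $\E[\Lambda_\alpha\Lambda_\beta]$ is the coefficient of $\xi^\alpha\eta^\beta$ in
\begin{align*}
\E[\Lambda(\xi)\Lambda(\eta)]=\exp(\Delta(\xi)\cdot\Delta(\eta)).
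\end{align*}

For power series in $(\xi,\eta)$, write $U\preceq U'$ if the matrix of coefficients of $U'-U$ is positive semi-definite. Positive series are coefficient-wise limits of sums of terms $u(\xi)u(\eta)$, so they are stable under products. Since $e^{U'}-e^U=e^U(e^{U'-U}-1)$, the relation $0\preceq U\preceq U'$ implies $e^U\preceq e^{U'}$. By~\eqref{e.B},
\begin{align*}
0\preceq\Delta(\xi)\cdot\Delta(\eta)\preceq b\sum_{k=1}^\sfp N^{1-k}(\xi\cdot\eta)^k.
\end{align*}
Define $c_m\geq0$ by $\exp(b\sum_{k=1}^\sfp N^{1-k}z^k)=\sum_mc_mz^m$. By the multinomial theorem, the matrix $(\E[\Lambda_\alpha\Lambda_\beta])$ is at most the diagonal matrix with entries $c_m\,m!/\alpha!$, where $m=|\alpha|$. It remains to check that
\begin{align}\label{e.coef}
c_m\frac{m!}{\alpha!}\leq K^m(\alpha!)^{-1/\sfp}.
\end{align}
This is an equality for $m=0$. For $m\geq 1$, whenever $z>0$ satisfies $N^{1-k}z^k\leq m$ for all $1\leq k\leq\sfp$, we have $c_m\leq e^{b\sfp m}z^{-m}$. If $m\leq N$, we take $z=m$, and~\eqref{e.coef} follows from $m!\leq m^m$. If $m>N$, we take $z=N^{1-1/\sfp}m^{1/\sfp}$. Since $m!/\alpha!\leq(ND)^m$,
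\begin{align*}
\frac{m!}{\alpha!}\leq(ND)^{m(1-1/\sfp)}\Big(\frac{m^m}{\alpha!}\Big)^{1/\sfp}\leq D^mz^m(\alpha!)^{-1/\sfp},
\end{align*}
which gives~\eqref{e.coef} again.
\end{proof}

The next estimate is the one used in~\cite{HN}. We include its short proof.

\begin{lemma}[\cite{HN}]\label{l.per}
Let $v_1,\dots,v_N$ be vectors in a real Hilbert space. Let $\lambda_0\geq\lambda_1\geq\cdots$ be the eigenvalues of the operator $S=\frac1N\sum_i(v_i,\cdot)\,v_i$. If $\lambda_1<1$, then
\begin{align*}
\Big\|\frac1{N!}\sum_\sigma v_{\sigma(1)}\otimes\dots\otimes v_{\sigma(N)}\Big\|^2\leq\max(1,\lambda_0)^N\prod_{j\geq1}\frac1{1-\lambda_j}.
\end{align*}
\end{lemma}

\begin{proof}
The left-hand side is $\per(\Gamma)/N!$, where $\Gamma$ is the Gram matrix of $(v_i)$ and $\per$ is the permanent. Let $\zeta$ be a standard complex Gaussian vector in the complexified span of $(v_i)$, with coordinates $\zeta_j$ in an eigenbasis of $S$. Wick's formula, the arithmetic-geometric mean inequality, and $\E|\zeta_j|^{2k}=k!$ give
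\begin{align*}
\per(\Gamma)=\E\prod_i|(v_i,\zeta)|^2\leq\E\Big(\sum_j\lambda_j|\zeta_j|^2\Big)^N=N!\sum_{k_0+k_1+\dots=N}\ \prod_j\lambda_j^{k_j}.
\end{align*}
We bound $\lambda_0^{k_0}$ by $\max(1,\lambda_0)^N$ and sum the geometric series in $k_1,k_2,\dots$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.comp}]
Write $d=d(P_X,P)$ and $P\varphi=\int\varphi\,\d P$. We will show that every bounded measurable $g$ satisfies
\begin{align}\label{e.dual}
\big(\E_{\pi_X}g(\bY)\big)^2\leq e^{C(1+Nd^2)}\,\E_{P^{\otimes N}}\big[g(\bY)^2\big].
\end{align}
The theorem follows by taking $g=\min(\cZ_{\pi_X}/\cZ_{P^{\otimes N}},n)$, for which $\E_{\pi_X}g\geq\E_{P^{\otimes N}}g^2$, and sending $n\to\infty$.

Step~1. We write $\E_{\pi_X}g(\bY)$ as an inner product. Let $\cL=L^2(P;\ell^2(\N_0^D))$. For a real entire function $\varphi$ on $\R^D$ and for $y\in\cX$, set
\begin{align*}
J\varphi(x)=\Big(\sqrt{w_\alpha}\,\frac{\partial^\alpha\varphi(x)}{\alpha!}\Big)_{\alpha},\qquad e_y(x)=\Big(\frac{(y-x)^\alpha}{\sqrt{w_\alpha}}\Big)_\alpha.
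\end{align*}
Call $\varphi$ admissible if $J\varphi\in\cL$, and let $\cH$ be the closure in $\cL$ of the set of these $J\varphi$. By~\eqref{e.kappa}, $\|e_y\|^2\leq1+\kappa$. Taylor's formula at $x$, integrated against $P$, gives $(e_y,J\varphi)=\varphi(y)$. Let $v_i$ be the orthogonal projection of $e_{X_i}$ onto $\cH$.

Let $\Phi$ be as in Lemma~\ref{l.bessel}, and define $J\Phi$ by the same formula with $x\in\cX^N$ and $\alpha\in\N_0^{N\times D}$. The lemma shows that $J\Phi\in\cL^{\otimes N}$ and $\|J\Phi\|^2\leq\E_{P^{\otimes N}}g^2$. If we fix $(x_j,\alpha_j)_{j\neq i}$, then $J\Phi$, as a function of $(x_i,\alpha_i)$, equals $J\varphi$ for an admissible $\varphi$. Here we use that the weights factorize. Hence $J\Phi$ is unchanged by projecting any one factor onto $\cH$, and so $J\Phi\in\cH^{\otimes N}$. Taylor's formula now gives
\begin{align*}
\Phi(X)=(e_{X_1}\otimes\dots\otimes e_{X_N},J\Phi)=(v_1\otimes\dots\otimes v_N,J\Phi),
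\end{align*}
and likewise for each $\sigma X$. Averaging over $\sigma$ and applying the Cauchy--Schwarz inequality, we get
\begin{align}\label{e.V}
(\E_{\pi_X}g)^2\leq\|v\|^2\,\E_{P^{\otimes N}}g^2,\qquad v=\frac1{N!}\sum_\sigma v_{\sigma(1)}\otimes\dots\otimes v_{\sigma(N)}.
\end{align}
If $\kappa d>1/2$, then $\|v\|^2\leq(1+\kappa)^N\leq\exp(4\kappa^3Nd^2)$ and~\eqref{e.dual} holds. From now on, we assume $\kappa d\leq1/2$.

Step~2. We derive three bounds for an admissible $\varphi$. Let $e'_y$ and $J'\varphi$ be obtained from $e_y$ and $J\varphi$ by setting the component $\alpha=0$ to zero. Put $a=P\varphi$, $\varphi_0=\varphi-a$, and $\cE=\|J'\varphi\|^2$. Then
\begin{align*}
\|J\varphi\|^2=a^2+P\varphi_0^2+\cE,\qquad\varphi_0(y)=(e'_y,J'\varphi).
\end{align*}
Expanding in monomials of $y$ and using the definition of $d$, we have, for $x,x'\in\cX$,
\begin{align*}
\Big|\int(y-x)^\alpha(y-x')^\beta\,\d(P_X-P)(y)\Big|\leq3^{|\alpha|+|\beta|}d.
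\end{align*}
By~\eqref{e.kappa}, the vectors $e'_y$, $\int e'_y\,\d(P_X-P)(y)$, and $\int e'_y\otimes e'_y\,\d(P_X-P)(y)$ thus have norms at most $\sqrt\kappa$, $\sqrt\kappa\,d$, and $\kappa d$, respectively. Since $P\varphi_0=0$, it follows that
\begin{align}\label{e.three}
P_X\varphi_0^2\leq\kappa\cE,\qquad|P_X\varphi_0|\leq d\sqrt{\kappa\cE},\qquad P_X\varphi_0^2\leq P\varphi_0^2+\tfrac12\cE.
\end{align}

Step~3. We bound the spectrum of the operator $S$ on $\cH$ from Lemma~\ref{l.per}. Its quadratic form is $(J\varphi,SJ\varphi)=P_X\varphi^2$. By~\eqref{e.three} and $2|a|d\sqrt{\kappa\cE}\leq2\kappa d^2a^2+\cE/2$,
\begin{align*}
P_X\varphi^2=a^2+2aP_X\varphi_0+P_X\varphi_0^2\leq(1+2\kappa d^2)\|J\varphi\|^2.
\end{align*}
Hence $\lambda_0\leq1+2\kappa d^2$.

Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of the compression of $S$ to the orthogonal complement of $J1$ in $\cH$. By interlacing, $\lambda_j\leq\mu_j$ for $j\geq1$. Since $(J1,J\varphi)=a$, the vectors $J\varphi$ with $a=0$ are dense in this complement. For them,~\eqref{e.three} gives
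\begin{align*}
P_X\varphi^2\leq\|J\varphi\|^2-\tfrac12\cE\leq\|J\varphi\|^2-\tfrac1{2\kappa}P_X\varphi^2,
\end{align*}
so that $\mu_1\leq2\kappa/(1+2\kappa)$. The vectors $v_i$ and $e'_{X_i}$ have the same projection onto the complement, so $\sum_j\mu_j\leq\kappa$. Using $(1-\mu)^{-1}\leq\exp(\mu/(1-\mu))$ in Lemma~\ref{l.per}, we arrive at
\begin{align*}
\|v\|^2\leq\exp\big(2\kappa Nd^2+\kappa(1+2\kappa)\big).
\end{align*}
Together with~\eqref{e.V}, this proves~\eqref{e.dual}.
\end{proof}

\begin{remark}[Other channels]
No symmetry of $s$ was used. Theorem~\ref{t.comp} therefore holds for every Gaussian channel satisfying~\eqref{e.B}, with a constant depending only on $D,\sfp,b$. This includes linear regression with any design matrix of bounded operator norm.\qed
\end{remark}

\section{Excess risk of the universal estimator}\label{s.regret}

Under an exchangeable prior, such as $\pi_X$, $P^{\otimes N}$, or $\Pi_N$, the posterior mean is equivariant. The risk of an equivariant estimator is constant on the orbit of $X$, and so it equals the average risk under $\pi_X$. Hence $\la T\ra_{\pi_X}$ is minimax on the orbit, and it is optimal at $X$ among equivariant estimators. By the orthogonality property of conditional expectations,
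\begin{gather}
\cR^\star_N(X)=\sH(\Sigma_{P_X})-\E_{\pi_X}|\la T\ra_{\pi_X}|^2,\label{e.oracle}\\
\cR_N(\hat T_N,X)-\cR^\star_N(X)=\E_{\pi_X}\big|\la T\ra_{\pi_X}-\la T\ra_{\Pi_N}\big|^2.\label{e.excess}
\end{gather}

\begin{proposition}[Excess risk]\label{p.regret}
For every $N\geq2$ and $X\in\cX^N$,
\begin{align}
\E_{\pi_X}\big|\la s\ra_{\pi_X}-\la s\ra_{P_X^{\otimes N}}\big|^2&\leq C\sqrt N,\label{e.reg1}\\
\E_{\pi_X}\big|\la s\ra_{\pi_X}-\la s\ra_{\Pi_N}\big|^2&\leq C\sqrt N(\log N)^{D+1}.\label{e.reg2}
\end{align}
Moreover, Part~\eqref{i.1} of Theorem~\ref{t} holds.
\end{proposition}

We first show that $\Pi_N$ is close to every $\pi_X$ in terms of the data produced. The lower bound on the prior mass follows the method of~\cite{GV}.

\begin{lemma}\label{l.DP}
For every $N\geq2$ and $X\in\cX^N$, we have $\sD(\pi_X\|\Pi_N)\leq C(\log N)^{D+1}$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that $d(\mathbf P,P_X)\leq N^{-1/2}$. For every $y$, we have $\cZ_{\Pi_N}(y)\geq\P(\Omega)\,\E[\cZ_{\mathbf P^{\otimes N}}(y)\,|\,\Omega]$. The convexity of $z\mapsto1/z$ and Theorem~\ref{t.comp} give
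\begin{align*}
\sD(\pi_X\|\Pi_N)\leq C-\log\P(\Omega).
\end{align*}

Let $k=\lceil\log_2(2\sqrt N)\rceil$ and $n=\binom{k+D}{D}\leq C(\log N)^D$. By Carath\'eodory's theorem, some probability measure $P'$ with at most $n$ atoms $z_j\in\cX$ has the same moments as $P_X$ up to degree $k$. Then $d(P',P_X)\leq2^{-k}\leq\frac12N^{-1/2}$. We can write
\begin{align*}
P'=\sum_{j=1}^nu_j\prod_{l<j}(1-u_l)\,\delta_{z_j},\qquad u_j\in[0,1],\quad u_n=1.
\end{align*}
Let $\eps=(2(n+1)\sqrt N)^{-1}$. Suppose that $|V_j-u_j|\leq\eps$ and $|\theta_j-z_j|_\infty\leq\eps$ in~\eqref{e.DP} for all $j\leq n$. Then samples from $\mathbf P$ and $P'$ can be coupled so that they select different indices $j$ with probability at most $n\eps$. The moments of order $\alpha$ thus differ by at most $(2n+|\alpha|)\eps$. Hence $d(\mathbf P,P')\leq(n+1)\eps$, and $\Omega$ occurs. We conclude that
\begin{align*}
\P(\Omega)\geq(\eps/2)^{n(D+1)}\geq\exp\big(-C(\log N)^{D+1}\big),
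\end{align*}
which completes the proof.
\end{proof}

The next lemma turns a divergence into a bound on posterior means, at a fixed signal-to-noise ratio and independently of the dimension of the data. Its second part is the identity of Verd\'u~\cite{Ver}. We write $\KL(\nu\|\nu')=\E_\nu\log(\cZ_\nu/\cZ_{\nu'})(\bY)$, which is at most $\sD(\nu\|\nu')$ by Jensen's inequality.

\begin{lemma}\label{l.fisher}
For any priors $\nu,\nu'$ on $\cX^N$, with $\rho$ as in~\eqref{e.rho},
\begin{gather}
\E_\nu\big|\la s\ra_\nu-\la s\ra_{\nu'}\big|^2\leq3\rho\big(1+\sD(\nu\|\nu')\big),\label{e.fisher}\\
\partial_t\KL(\nu\|\nu')=N\,\E_\nu\big|\la T\ra_\nu-\la T\ra_{\nu'}\big|^2\qquad(t>0).\label{e.verdu}
\end{gather}
\end{lemma}

\begin{proof}
Let $g=\log(\cZ_\nu/\cZ_{\nu'})$ and $\sD=\sD(\nu\|\nu')$. The gradient $\nabla g=\la s\ra_\nu-\la s\ra_{\nu'}$ is bounded. We evaluate $g$ at $\bY$, integrate by parts in $G$, and condition on $\bY$ to get
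\begin{align*}
\E_\nu[g\ s(\bX)\cdot G]&=\E_\nu[\la s\ra_\nu\cdot\nabla g],\\
\E_{\nu'}[e^g\,s(\bX)\cdot G]&=\E_{\nu'}[e^g\la s\ra_{\nu'}\cdot\nabla g]=\E_\nu[\la s\ra_{\nu'}\cdot\nabla g].
\end{align*}
Subtracting gives
\begin{align}\label{e.ibp}
\E_\nu|\nabla g|^2=\E_\nu[g\ s(\bX)\cdot G]-\E_{\nu'}[e^g\,s(\bX)\cdot G].
\end{align}
Since $\E_\nu e^g=e^\sD$ and $\E_\nu e^{-g}=1$, we have $\P_\nu(|g|>\sD+u)\leq2e^{-u}$ for $u\geq0$. Hence $(\E_\nu g^2)^{1/2}\leq\sD+2$, and the first term in~\eqref{e.ibp} is at most $\rho(\sD+2)$.

Under $\P_{\nu'}$, the variable $e^g$ is a probability density with entropy $\KL(\nu\|\nu')\leq\sD$. Also, $\log\E_{\nu'}e^{-\lambda s(\bX)\cdot G}\leq\lambda^2\rho^2/2$. The entropy inequality yields
\begin{align*}
-\E_{\nu'}[e^g\,s(\bX)\cdot G]\leq\inf_{\lambda>0}\Big(\frac\sD\lambda+\frac{\lambda\rho^2}2\Big)=\rho\sqrt{2\sD}.
\end{align*}
This proves~\eqref{e.fisher}. Next, differentiating under the integral, we have
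\begin{align*}
\partial_t\KL(\nu\|\nu')=\int\big(g\,\partial_t\cZ_\nu-e^g\,\partial_t\cZ_{\nu'}\big)\d\gamma=\E_\nu[g\ \partial_ts(\bX)\cdot G]-\E_{\nu'}[e^g\,\partial_ts(\bX)\cdot G].
\end{align*}
Since $\partial_ts=\frac1{2t}(\sqrt{2tN}\,T,0)$, the same integrations by parts give~\eqref{e.verdu}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.regret}]
Combining~\eqref{e.rho} and~\eqref{e.fisher} with Theorem~\ref{t.comp} gives~\eqref{e.reg1}, and with Lemma~\ref{l.DP} gives~\eqref{e.reg2}. The first component of $s$ is $\sqrt{2tN}\,T$, so~\eqref{e.excess} and~\eqref{e.reg2} imply the pointwise bound in Part~\eqref{i.1}. By~\eqref{e.excess} and~\eqref{e.verdu}, the integral of the excess risk over $[0,t]$ is at most $N^{-1}\KL(\pi_X\|\Pi_N)$, evaluated at $t$. Lemma~\ref{l.DP} bounds this quantity.
\end{proof}

When the linear channel is nondegenerate, the comparison of posterior means extends to posterior marginals, and hence to other losses.

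\begin{proposition}[Row-wise losses]\label{p.loss}
Let $t\geq0$ and $h\in S^D_{++}$. Let $\mathcal A$ be a compact metric space and $\ell:\cX\times\mathcal A\to\R$ be continuous. Let $\hat a_i$ minimize $\la\ell(\bx_i,\cdot)\ra_{\Pi_N}$, chosen as a fixed measurable function of the posterior law of the row $\bx_i$. Then, uniformly in $X\in\cX^N$ as $N\to\infty$,
\begin{align*}
\E_X\frac1N\sum_i\ell(X_i,\hat a_i)\leq\inf_{(a_i)}\E_{\pi_X}\frac1N\sum_i\ell(\bX_i,a_i(\bY))+o(1).
\end{align*}
\end{proposition}

\begin{proof}
By equivariance, we can work under $\P_{\pi_X}$ and consider only $i=1$. For a probability measure $\lambda$ on $\cX$ and $y\in\R^D$, let $\lambda^y$ be the probability measure proportional to $\exp((x\sqrt{2h})\cdot y-h\cdot x^\intercal x)\,\d\lambda(x)$, and let $m(\lambda,y)$ be its mean. The function
\begin{align*}
\Psi(\lambda,\mu)=\int_{|y|\leq1}|m(\lambda,y)-m(\mu,y)|^2\,\d y
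\end{align*}
is continuous on a compact space. It vanishes only when $\lambda=\mu$. Indeed, $m(\lambda,\cdot)$ determines the Laplace transform of $e^{-h\cdot x^\intercal x}\d\lambda(x)$ near the origin, up to a constant factor.

Let $\lambda$ and $\mu$ be the posterior laws of the first row, under the priors $\pi_X$ and $\Pi_N$, given all the data except $\bar Y_1$. The full posterior marginals are $\lambda^{\bar Y_1}$ and $\mu^{\bar Y_1}$. Given the other data, the density of $\bar Y_1$ is at least $1/C$ on the unit ball. By exchangeability,
\begin{align*}
\E_{\pi_X}\Psi(\lambda,\mu)\leq CN^{-1}\E_{\pi_X}|\la\bx\ra_{\pi_X}-\la\bx\ra_{\Pi_N}|^2.
\end{align*}
This tends to zero uniformly in $X$, by~\eqref{e.reg2} and the invertibility of $h$. By compactness, $d(\lambda,\mu)\to0$ in probability, uniformly in $X$. Since $\bar Y_1$ is tight, the same holds for $d(\lambda^{\bar Y_1},\mu^{\bar Y_1})$. The excess loss is at most $2\,\E_{\pi_X}\sup_a|\int\ell(\cdot,a)\,\d(\lambda^{\bar Y_1}-\mu^{\bar Y_1})|$, which therefore tends to zero.
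\end{proof}

\section{Limits of the risk and of the minimax risk}\label{s.limits}

We begin by placing Theorem~\ref{t.known} within the cited works. For every probability measure $P$ on $\cX$, we have
\begin{align}\label{e.var}
\operatorname{Var}_{P^{\otimes N}}\big(\log\cZ_{P^{\otimes N}}(\bY)\big)\leq CN.
\end{align}
Indeed, this variable is $\rho$-Lipschitz in $G$. Its derivatives in the entries of $\bX$ are bounded by $C$, because $s(x)\cdot s(\bX)$ is $N$ times a fixed polynomial of $x^\intercal\bX/N$. The Gaussian Poincar\'e and Efron--Stein inequalities then give~\eqref{e.var}.

\begin{proof}[Proof of Theorem~\ref{t.known}]
The conclusions are those of~\cite[Theorem~1.1 and Lemma~2.3]{CMX} and~\cite[Proposition~4.1]{CI}. These results hold for any sequence of priors on $\cX^N$ under two conditions.

First, $\bar F_N(0,\cdot)$ must converge pointwise to a $C^1$ function. Here it equals $\psi_{P_N}$, which converges to $\psi_P$. The latter is $C^1$ by~\cite[Lemma~2.1]{CMX}.

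Second, $F_N=N^{-1}\log\cZ_{P_N^{\otimes N}}(\bY)$ must satisfy $\E\sup|F_N-\bar F_N|^2\to0$, the supremum being over any compact set of $(t,h)$. On such a set, $F_N$ is $\frac12$-H\"older with constant at most $C(1+N^{-1/2}|Z|+N^{-1/2}\sup_{x\in\cX^N}|T(x)\cdot W|)$. This is bounded in $L^2$ by the usual estimate on the injective norm of a Gaussian tensor. Applying~\eqref{e.var} on a finite net gives the condition.
\end{proof}

\begin{proposition}[Limit of the risk]\label{p.risk}
Let $t>0$, $h\in S^D_+$, and $X=X^{(N)}\in\cX^N$ with $P_X\to P$. Every limit point of $\cR^\star_N(X)$ and of $\cR_N(\hat T_N,X)$ lies in $[\lmm(t,h;P),\umm(t,h;P)]$.
\end{proposition}

\begin{proof}
Write $\nu=P_X^{\otimes N}$. At any value of the parameters,
\begin{align*}
N\bar F_N(t,h;\pi_X)-N\bar F_N(t,h;\nu)=\KL(\pi_X\|\nu)+\E_{\pi_X}\big[\log\cZ_\nu-\E_\nu\log\cZ_\nu\big].
\end{align*}
By Theorem~\ref{t.comp}, the Cauchy--Schwarz inequality, and~\eqref{e.var}, the right-hand side is $O(\sqrt N)$. Theorem~\ref{t.known} then shows that $\bar F_N(\cdot,h;\pi_X)\to f(\cdot,h;P)$ pointwise.

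For every prior $\nu'$ on $\cX^N$, the free energy is convex in $t$ and
\begin{align}\label{e.dt}
\partial_t\bar F_N(t,h;\nu')=\E_{\nu'}|\la T\ra_{\nu'}|^2;
\end{align}
see~\cite[(2.1) and Lemma~2.3]{CMX}. By convexity, the limit points of $\partial_t\bar F_N(t,h;\pi_X)$ lie between $\partial_t^-f$ and $\partial_t^+f$. The claim for $\cR^\star_N$ follows from~\eqref{e.oracle}, and the claim for $\hat T_N$ from Proposition~\ref{p.regret}.
\end{proof}

\begin{proposition}[Minimax risk]\label{p.minimax}
Let $\Theta_N$ and $\cP$ be as in Part~\eqref{i.3} of Theorem~\ref{t}. For every $t>0$, the maximum defining $M(t)$ is attained, and
\begin{align*}
M(t+)\leq\liminf_{N\to\infty}\ \inf_{\hat T}\sup_{X\in\Theta_N}\cR_N(\hat T,X)\leq\limsup_{N\to\infty}\sup_{X\in\Theta_N}\cR_N(\hat T_N,X)\leq M(t).
\end{align*}
\end{proposition}

\begin{proof}
Theorem~\ref{t.known} allows the prior to vary with $N$, so a diagonal argument shows that $P\mapsto f(t,h;P)$ is continuous. The left derivative of a convex function is a supremum of difference quotients. Hence $\umm(t,h;\cdot)$ is upper semi-continuous, and it attains its maximum on $\cP$. Convexity also shows that $M$ is nonincreasing.

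For the upper bound, choose $X^{(N)}\in\Theta_N$ whose risk is within $1/N$ of the supremum. Every subsequence has a further subsequence along which $P_{X^{(N)}}$ converges to some $P\in\cP$. Along it, the upper limit of the risk is at most $\umm(t,h;P)\leq M(t)$, by Proposition~\ref{p.risk}.

For the lower bound, fix $P\in\cP$ and choose $X^{(N)}\in\Theta_N$ with $P_{X^{(N)}}\to P$. Since $\Theta_N$ contains the orbit of $X^{(N)}$, the minimax risk is at least $\cR^\star_N(X^{(N)})$. Its lower limit is thus at least $\lmm(t,h;P)$, which is at least $\umm(t+\delta,h;P)$ for every $\delta>0$. We maximize over $P$ and send $\delta\to0$.
\end{proof}

\section{Concentration of overlap for a deterministic signal}

\begin{proposition}[Concentration of overlap]\label{p.overlap}
Let $X=X^{(N)}\in\cX^N$ with $P_X\to P$. Suppose that $f(t,\cdot\,;P)$ is differentiable at $h\in S^D_{++}$, with gradient $q$. Then the three matrices $N^{-1}X^\intercal\bx$, $N^{-1}X^\intercal\hat X_N$, and $N^{-1}\hat X_N^\intercal\hat X_N$ converge to $q$ in $L^1$ under $\E_X\la\cdot\ra_{\Pi_N}$.
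\end{proposition}

The Nishimori identity is not available under $\E_X\la\cdot\ra_{\Pi_N}$. We control the thermal fluctuations by Gaussian integration by parts instead, as is done for random field models~\cite{Cha}.

\begin{lemma}\label{l.thermal}
For every $X\in\cX^N$, every prior $\nu$, and every deterministic vector $v$ in the space of the data,
\begin{align*}
\E_X\big\la\big(v\cdot(s(\bx)-\la s\ra_\nu)\big)^2\big\ra_\nu\leq\rho|v|^2.
\end{align*}
\end{lemma}

\begin{proof}
The posterior variance of $v\cdot s(\bx)$ is the derivative of $v\cdot\la s\ra_\nu$ with respect to the data in the direction $v$. Its expectation is therefore $\E_X[(v\cdot G)(v\cdot\la s\ra_\nu)]$, which is at most $\rho|v|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.overlap}]
In this proof, constants may also depend on $h^{-1}$. For $a\in\R^{D\times D}$, the vector $v=(0,Xa(2h)^{-1/2})$ satisfies $v\cdot s(\bx)=a\cdot X^\intercal\bx$. Lemma~\ref{l.thermal} thus gives, for every signal and every prior $\nu$,
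\begin{align}\label{e.thermal}
\E_X\big\la|X^\intercal(\bx-\la\bx\ra_\nu)|^2\big\ra_\nu\leq CN^{3/2}.
\end{align}
Let $m=\la\bx\ra_{\pi_X}$ and $m'=\la\bx\ra_{P_X^{\otimes N}}$. By~\eqref{e.reg1} and~\eqref{e.reg2},
\begin{align}\label{e.means}
\E_{\pi_X}|m-m'|^2+\E_{\pi_X}|m-\hat X_N|^2=o(N).
\end{align}

In the i.i.d.\ model with prior $P_X^{\otimes N}$, the pair $(\bX,\bx)$ consists of two independent posterior samples given $\bY$. Hence the conditional mean of $\bX^\intercal\bx$ is $m'^\intercal m'$. By Theorem~\ref{t.known}, $N^{-1}m'^\intercal m'\to q$ in probability in that model. This matrix depends only on the data, so Theorem~\ref{t.comp} transfers the convergence to $\P_{\pi_X}$. By~\eqref{e.means}, we also have $N^{-1}m^\intercal m\to q$ under $\P_{\pi_X}$.

Under $\E_{\pi_X}\la\cdot\ra_{\pi_X}$, we may exchange $\bX$ and $\bx$. Jensen's inequality and~\eqref{e.thermal} then give
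\begin{align*}
\E_{\pi_X}|m^\intercal(\bX-m)|^2\leq\E_{\pi_X}\big\la|\bx^\intercal(\bX-m)|^2\big\ra_{\pi_X}=\E_{\pi_X}\big\la|\bX^\intercal(\bx-m)|^2\big\ra_{\pi_X}\leq CN^{3/2}.
\end{align*}
Hence $N^{-1}\bX^\intercal m\to q$. Using~\eqref{e.means} again, we see that $N^{-1}\bX^\intercal\hat X_N$ and $N^{-1}\hat X_N^\intercal\hat X_N$ converge to $q$ in probability under $\P_{\pi_X}$. Both are bounded, and by equivariance they have the same law under $\P_X$. Finally,~\eqref{e.thermal} with $\nu=\Pi_N$ gives the claim for $N^{-1}X^\intercal\bx$.
\end{proof}

\section{The cost of a first-order transition}

\begin{proposition}[Lower bound on the excess risk]\label{p.lower}
Let $D=L=1$, $A=1$, $\sfp\geq3$, $h=0$, and $t>\log2$. Then~\eqref{e.lower} holds for all large $N$, with $c>0$ depending only on $\sfp$ and $t$.
\end{proposition}

We compare the zero signal with a Rademacher signal scaled to sit at its detection threshold, which was identified in~\cite{Che}. The excess risk is proportional to the speed at which the two become distinguishable. We show that this happens within a window of width $O(N^{-1/2})$, using a truncated second moment in the spirit of~\cite{PWB}.

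\begin{proof}
Let $\nu$ be uniform on $\{-1,1\}^N$ and $\bar\nu=\frac12(\nu+\delta_0)$. We consider the model with parameter $u\in[0,t]$ in place of $t$. Write $\cZ=\cZ_\nu(\bY)$, let $\tau(u)$ be the total variation distance between the laws of $\bY$ under $\nu$ and $\delta_0$, and set
\begin{align*}
I(u)=\tfrac12\KL(\nu\|\bar\nu)+\tfrac12\KL(\delta_0\|\bar\nu).
\end{align*}

Step~1. We show that, for every $u\in(0,t]$, the left-hand side of~\eqref{e.lower} is at least $uI'(u)/(tN)$. By~\eqref{e.verdu}, $I'(u)/N$ equals the Bayes risk under $\bar\nu$ minus half the Bayes risk under $\nu$, both at parameter $u$. Let $a=(u/t)^{1/(2\sfp)}\leq1$. The signal $aX$ at parameter $t$ produces the same data as $X$ at parameter $u$, and $T(aX)=\sqrt{u/t}\,T(X)$.

Now average over $X\sim\bar\nu$. For any $\hat T$, the average of $\cR_N(\hat T,aX)$ is at least $u/t$ times the Bayes risk under $\bar\nu$. The Bayes estimator under $\nu$ is equivariant and $\cR^\star_N(0)=0$. So the average of $\cR_N^\star(aX)$ is at most $u/t$ times half the Bayes risk under $\nu$. This proves the claim.

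Step~2. We locate the window. The quantity $I(u)$ is the mutual information between $\bY$ and the choice of component in $\bar\nu$. Let $\mathrm{Ent}$ be the binary entropy function. It is concave and satisfies $\mathrm{Ent}(r)\geq2\log2\,\min(r,1-r)$. Therefore,
\begin{align}\label{e.JS}
\log2-\mathrm{Ent}\Big(\frac{1-\tau(u)}2\Big)\leq I(u)\leq\tau(u)\log2.
\end{align}
At $u=t$, keeping only the true signal in the sum defining $\cZ$, we have
\begin{align*}
\log\cZ\geq N(t-\log2)+\sqrt{2tN}\,T(\bX)\cdot W
\end{align*}
under $\P_\nu$. Since $1-\tau=\E_\nu\min(1,1/\cZ)$, this gives $\tau(t)\to1$ and $I(t)\to\log2$. The function $I$ is continuous and nondecreasing, with $I(0)=0$. For large $N$, we can thus find $u_1<u_2\leq t$ with $I(u_j)=\frac j3\log2$. By~\eqref{e.JS}, there is an absolute constant $c_0>0$ such that
\begin{align}\label{e.window}
\tfrac13\leq\tau(u)\leq1-c_0,\qquad\forall u\in[u_1,u_2].
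\end{align}

Let $R_0$ be the average of $N$ independent uniform signs. It is sub-Gaussian, so
\begin{align}\label{e.subg}
\E\exp(\lambda NR_0^2)\leq(1-2\lambda)^{-1/2},\qquad0\leq\lambda<\tfrac12.
\end{align}
For $u<1/4$, this gives $1+4\tau(u)^2\leq\E_\nu\cZ=\E\exp(2uNR_0^\sfp)\leq(1-4u)^{-1/2}$. With~\eqref{e.window}, we deduce that $u_1\geq1/8$.

Step~3. We show that $\bar F_N(u_2,0;\nu)\leq CN^{-1/2}$. By~\eqref{e.window}, we have $\E_\nu\min(1,1/\cZ)\geq c_0$ at $u=u_2$. Hence $\P_\nu(\cZ\leq2/c_0)\geq c_0/2$. The claim follows from~\eqref{e.var} and Chebyshev's inequality.

Step~4. We show that $\partial_u\bar F_N(u,0;\nu)\geq c$ on $[u_1,u_2]$. Fix $\eps>0$ so small that $(1-4t\eps^{\sfp-2})^{-1/2}\leq17/16$, which is possible because $\sfp\geq3$. Let $R=N^{-1}\bX\cdot\bx$ and $\omega=\la\mathbf 1_{|R|\leq\eps}\ra_\nu$. Integrating over the noise and using~\eqref{e.subg}, we get
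\begin{align*}
\E_\nu[\omega\cZ]=\E\big[\exp(2uNR_0^\sfp)\mathbf 1_{|R_0|\leq\eps}\big]\leq\E\exp(2t\eps^{\sfp-2}NR_0^2)\leq\tfrac{17}{16}.
\end{align*}
The Hellinger affinity $\E_\nu\cZ^{-1/2}$ satisfies $(\E_\nu\cZ^{-1/2})^2\leq1-\tau(u)^2\leq8/9$. By H\"older's inequality,
\begin{align*}
\E_\nu\omega\leq\E_\nu\omega^{1/3}\leq\big(\E_\nu[\omega\cZ]\big)^{1/3}\big(\E_\nu\cZ^{-1/2}\big)^{2/3}\leq\big(\tfrac{17}{18}\big)^{1/3}.
\end{align*}
Hence $\E_\nu\la R^{2\sfp}\ra_\nu\geq\eps^{2\sfp}(1-\E_\nu\omega)$ is bounded below by a positive constant.

On the other hand, $R^\sfp=T(\bX)\cdot T(\bx)$ and $|T(\bX)|=1$. We apply Lemma~\ref{l.thermal} conditionally on $\bX$, with $v=(T(\bX),0)$ and $\rho=\sqrt{2uN}$, to obtain
\begin{align*}
\E_\nu\la R^{2\sfp}\ra_\nu\leq\E_\nu\big(T(\bX)\cdot\la T\ra_\nu\big)^2+(2uN)^{-1/2}\leq\E_\nu|\la T\ra_\nu|^2+2N^{-1/2}.
\end{align*}
In view of~\eqref{e.dt}, the claim holds for large $N$.

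Since $\bar F_N\geq0$, Steps~3 and~4 give $u_2-u_1\leq CN^{-1/2}$. Hence $I'(u)\geq c\sqrt N$ for some $u\in[u_1,u_2]$. As $u\geq1/8$, Step~1 yields~\eqref{e.lower}.
\end{proof}

\end{document}
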